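# Optimal Oracle Complexity of Convex Minimization When the Step Sizes of a Modified Forward-Backward Algorithm Are Bounded Below

Claude

*Autonomous unpublished manuscript*

Kankam, Cholamjiak, and Cholamjiak proved that an inertial algorithm with two Tseng steps and a common linesearch converges weakly on convex minimization problems. In place of a Lipschitz condition, they assume that its step sizes are bounded away from zero. We determine how fast any first-order method, deterministic or randomized, can be under this assumption in an infinite-dimensional Hilbert space. The optimal worst-case objective error after $N$ oracle calls has order $1/N$, and the best proximal point of their algorithm attains it. If the gradient also has a prescribed concave modulus of continuity $\omega$, the optimal error has order $\min\{R^2/(\sigma N),\,R\,\omega(RN^{-3/2})/\sqrt N\}$. Here $R$ bounds the distance to a solution, $\sigma$ is the first trial step, and the constants depend on the parameters of the algorithm and the lower step bound. Without inertia or a prescribed modulus, their algorithm also attains the optimal leading constant on the class of problems where it never backtracks.

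## 1. Introduction and Preliminaries

Many models in image recovery and learning take the form

$$\min\{F(k):=f(k)+g(k):k\in H\},\tag{1}$$

where $H$ is a real Hilbert space, $f$ is convex and differentiable, and $g$ is proper, lower semicontinuous, and convex. For $\beta>0$, the forward-backward step and its modification by Tseng [1] are

$$P_\beta(x)=\mathrm{prox}_{\beta g}(x-\beta\nabla f(x)),\qquad T_\beta(x)=P_\beta(x)+\beta\big(\nabla f(x)-\nabla f(P_\beta(x))\big).$$

When $\nabla f$ is Lipschitz continuous, the FISTA of Beck and Teboulle [2] has error $O(1/n^2)$. Bello Cruz and Nghia [3] gave a linesearch version, which keeps this rate if its own step sizes are bounded below. In 2022, Kankam, Cholamjiak, and Cholamjiak [4] proposed the following method.

**Algorithm 1.** NMFBS algorithm [4].

*Initialization:* take $\sigma>0$, $\theta,\delta\in(0,1)$, $\theta_n\ge0$, and $k^0=k^1\in H$.

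*Step 1.* Put $x^n=k^n+\theta_n(k^n-k^{n-1})$.

*Step 2.* For $\beta=\sigma,\sigma\theta,\sigma\theta^2,\dots$, form

$$p^n=P_\beta(x^n),\quad y^n=T_\beta(x^n),\quad r^n=P_\beta(y^n),\quad k^{n+1}=T_\beta(y^n)$$

until

$$\|y^n-p^n\|^2+\|k^{n+1}-r^n\|^2\le\delta^2\big(\|x^n-p^n\|^2+\|y^n-r^n\|^2\big).\tag{2}$$

Call the accepted step $\alpha_n$, increase $n$, and go to Step 1.

Theorem 2 of [4] gives weak convergence when $\sum\theta_n<\infty$ and

$$\alpha_n\ge\alpha>0\quad\text{for all }n.\tag{3}$$

It gives no rate. We ask whether some other algorithm can achieve an accelerated rate on the problems that this theorem covers.

The classical lower bounds of Nemirovski and Yudin [5], Nesterov [6], and Guzmán and Nemirovski [7] concern global smoothness. Scaling their examples so that $\nabla f$ is $(\delta/\sigma)$-Lipschitz ensures (3), but gives only a bound of order $1/N^2$. We know of no better lower bound under (3).

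Condition (3) describes smoothness along one trajectory. Upper bounds based on such smoothness were obtained by Malitsky and Mishchenko [8] and by Mishkin et al. [9]. The accelerated bound in [9] uses smoothness along the accelerated method's own path. Fox et al. [10] point out that such bounds are hard to compare, since different methods follow different paths. For the different class of relatively smooth functions, Dragomir et al. [11] showed that Bregman methods cannot be accelerated.

This work shows that, under (3), NMFBS has the optimal worst-case order among all first-order methods in infinite dimension. If a global modulus of continuity is also given, the optimal order is the smaller of the NMFBS rate and the accelerated rate. No method can combine the two assumptions to do better. Our main example is a bending valley with a gently curved floor and steep walls. NMFBS stays on the floor, while a query further ahead meets a wall that reveals only one new direction.

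## 2. Main Theorems

Let $H$ be separable and infinite-dimensional. Fix the parameters of Algorithm 1, with $\Theta=\sum\theta_n<\infty$ and $k^0=k^1=0$. Fix also $R>0$ and $0<\alpha\le\sigma$.

Let $\mathcal P$ be the class of problems (1) such that:

- $f$ is real-valued and $\nabla f$ is uniformly continuous on bounded sets;
- $F$ has a minimizer $k_*$ with $\|k_*\|\le R$;
- Algorithm 1 satisfies (3).

These problems meet all the assumptions of [4, Theorem 2]. A *modulus* is a nonzero, continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. The subclass $\mathcal P_\omega$ consists of the problems with $\|\nabla f(x)-\nabla f(y)\|\le\omega(\|x-y\|)$ for all $x,y$.

A *method* knows $g$ and the class, and produces points $z^1,z^2,\dots\in H$. Each $z^j$ is a measurable function of a random seed and the earlier oracle answers $(f(z^l),\nabla f(z^l))$, $l<j$. The optimal error after $N$ calls on a class $\mathcal C$ is

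$$E_N(\mathcal C)=\inf_{\text{methods}}\ \sup_{(f,g)\in\mathcal C}\mathbb E\big[F(z^{N+1})-\min F\big].$$

We use the constants

$$A=1+4\Theta e^{4\Theta},\qquad J=1+\Big\lfloor\frac{\log(\sigma/\alpha)}{\log(1/\theta)}\Big\rfloor,\qquad B=\sup_nB_n,$$

where $B_1=1$ and $B_n=1+\theta_nB_{n-1}$. Since $\theta_n\to0$, $B$ is finite. We also write

$$\Lambda_N=R\,\omega(RN^{-3/2})/\sqrt N .$$

We begin with the upper bounds. Part (i) below is a standard type of estimate for Tseng's method; compare [12]. Part (ii) adapts the moving comparison point of Zamani and Glineur [13].

**Lemma 1.** *Let $(f,g)\in\mathcal P$. Let $q^j$ be whichever of $p^j,r^j$ has the smaller objective value, and put $\Delta_j=F(q^j)-\min F$.*

*(i) $\min_{j\le n}\Delta_j\le AR^2/(4\alpha n)$.*

*(ii) If $\theta_n\equiv0$ and $\alpha=\sigma$, then $\min_{j\le n}\Delta_j\le(1+O(n^{-1/2}))R^2/(8\sigma n)$. The implied constant depends only on $\delta$.*

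*Proof.* Since $x^j-y^j\in\alpha_j\partial F(p^j)$, every $z\in\operatorname{dom}g$ satisfies

$$2\alpha_j(F(p^j)-F(z))\le2\langle x^j-y^j,p^j-z\rangle=\|x^j-z\|^2-\|y^j-z\|^2-\|x^j-p^j\|^2+\|y^j-p^j\|^2.\tag{4}$$

Put $S_j=\|x^j-p^j\|^2+\|y^j-r^j\|^2$. Adding the same inequality for the second Tseng step and using (2), we get

$$4\alpha_j(F(q^j)-F(z))\le\|x^j-z\|^2-\|k^{j+1}-z\|^2-(1-\delta^2)S_j.\tag{5}$$

(i) Let $e_j=\|k^j-k_*\|$. By (5),

$$e_{j+1}\le\|x^j-k_*\|\le e_j+\theta_j(e_j+e_{j-1}).$$

Thus all $e_j$ and $\|x^j-k_*\|$ are at most $R\prod_l(1+2\theta_l)\le Re^{2\Theta}$. It follows that $\|x^j-k_*\|^2\le e_j^2+4\theta_jR^2e^{4\Theta}$. Summing (5) with $z=k_*$ proves (i).

(ii) Now $x^j=k^j$. Let $\kappa=6/(1-\delta^2)$ and $d_j=\|k^j-q^j\|$. The triangle inequality and (2) give $d_j^2\le6S_j$, so $(1-\delta^2)S_j\ge d_j^2/\kappa$.

Define $a_n=\kappa$ and $a_{j-1}=a_j+2-\kappa/a_j$. Then $a_j\ge\kappa+n-j$, and therefore

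$$2n-\kappa\log n\le a_0\le2n+\kappa,\qquad a_ja_{j-1}+\kappa\le(1+a_j)^2.\tag{6}$$

Starting from $z_0=k_*$ and $c_0=0$, put

$$z_j=\frac{a_jz_{j-1}+q^j}{1+a_j},\qquad c_j=\frac{a_jc_{j-1}+\Delta_j}{1+a_j}.$$

Convexity gives $F(z_j)-\min F\le c_j$. By the Cauchy-Schwarz inequality and (6),

$$\|k^j-z_j\|^2\le\frac{(a_j\|k^j-z_{j-1}\|+d_j)^2}{(1+a_j)^2}\le\frac{a_j}{a_{j-1}}\|k^j-z_{j-1}\|^2+\frac{d_j^2}{\kappa}.$$

Take $z=z_j$ in (5) and use $\Delta_j-c_j=a_j(c_j-c_{j-1})$. This yields

$$4\sigma(c_j-c_{j-1})\le\frac{\|k^j-z_{j-1}\|^2}{a_{j-1}}-\frac{\|k^{j+1}-z_j\|^2}{a_j}.$$

Hence $4\sigma c_n\le R^2/a_0$. On the other hand, $c_n\ge(1-\Pi)\min_{j\le n}\Delta_j$, where, by (6),

$$\Pi=\prod_{j=1}^n\frac{a_j}{1+a_j}\le\prod_{j=1}^n\sqrt{\frac{a_j}{a_{j-1}}}=\sqrt{\frac{\kappa}{a_0}}.$$

So $\min_{j\le n}\Delta_j\le R^2/\big(4\sigma(a_0-\sqrt{\kappa a_0})\big)$, and (6) proves (ii). □

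The next bound is the inexact-oracle argument of Devolder, Glineur, and Nesterov [14]. We include it for completeness.

**Lemma 2.** $E_N(\mathcal P_\omega)\le\frac52\Lambda_N$.

*Proof.* Let $\rho=RN^{-3/2}$ and $L=\omega(\rho)/\rho$. Since $\omega(s)\le L\max\{s,\rho\}$,

$$f(u)\le f(x)+\langle\nabla f(x),u-x\rangle+\tfrac L2(\|u-x\|^2+\rho^2).$$

Convexity of $f$ and strong convexity of the proximal subproblem then give

$$F(P_{1/L}(x))\le F(z)+\tfrac L2\big(\|x-z\|^2-\|P_{1/L}(x)-z\|^2+\rho^2\big).\tag{7}$$

Let $\tau_j=2/(j+1)$ and $u_0=s_0=0$, and iterate

$$x_j=(1-\tau_j)u_{j-1}+\tau_js_{j-1},\qquad u_j=P_{1/L}(x_j),\qquad s_j=s_{j-1}+(u_j-x_j)/\tau_j.$$

Put $D_j=F(u_j)-\min F$. Taking $z=(1-\tau_j)u_{j-1}+\tau_jk_*$ in (7) gives

$$\frac{D_j}{\tau_j^2}\le\frac{1-\tau_j}{\tau_j^2}D_{j-1}+\frac L2\Big(\|s_{j-1}-k_*\|^2-\|s_j-k_*\|^2+\frac{\rho^2}{\tau_j^2}\Big),$$

where the first term is absent for $j=1$. Since $(1-\tau_j)/\tau_j^2\le1/\tau_{j-1}^2$, summation gives $D_N\le2LR^2/N^2+NL\rho^2/2=\frac52\Lambda_N$. □

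We turn to the lower bounds. Let $I$ be a finite or countable set in which each index has a level $\mathrm{lev}(i)\in\{0,1,2,\dots\}$ and a tolerance $\eta_i>0$. Call a convex, continuously differentiable function $h$ on $\ell^2(I)$ a *chain* if, for every $j\ge1$,

$$|\xi_i|\le\eta_i\ \text{ whenever }\mathrm{lev}(i)\ge j\quad\Longrightarrow\quad\partial_ih(\xi)=0\ \text{ whenever }\mathrm{lev}(i)>j.\tag{8}$$

The following is a Hilbert space version of the robust zero-chain argument of [15, 16].

**Lemma 3.** *Let $h$ be a chain and let $\pi\in(0,1)$. For every method there is an orthonormal family $(u_i)_{i\in I}$ in $H$ with the following property. On the problem $f(x)=h((\langle x,u_i\rangle)_i)$, $g=0$, with probability at least $1-\pi$,*

$$|\langle z^j,u_i\rangle|\le\eta_i\quad\text{for all }i\text{ and all }1\le j\le\mathrm{lev}(i).$$

*Proof.* Choose mutually orthogonal infinite-dimensional subspaces $H_i$, and numbers $\pi_i>0$ with sum at most $\pi$. For indices of level zero, take any unit vectors $u_i\in H_i$. We choose the other vectors while running the method on simulated answers.

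Suppose that the simulated points $\hat z^1,\dots,\hat z^j$ and the vectors of level below $j$ are defined. Let $i$ have level $j$. An orthonormal sequence in $H_i$ converges weakly to zero. By dominated convergence, one of its members $u_i$ satisfies

$$\mathbb P\Big(\max_{l\le j}|\langle\hat z^l,u_i\rangle|>\eta_i\Big)\le\pi_i.\tag{9}$$

Let $\hat\xi^j$ have coordinates $\langle\hat z^j,u_i\rangle$ at levels at most $j$, and zero elsewhere. Give the method the answer

$$\Big(h(\hat\xi^j),\ \sum_{\mathrm{lev}(i)\le j}\partial_ih(\hat\xi^j)u_i\Big).$$

This defines $\hat z^{j+1}$.

With probability at least $1-\pi$, none of the events in (9) occurs. In that case, let $\xi^j=(\langle\hat z^j,u_i\rangle)_i$. The premise of (8) holds on the whole segment from $\xi^j$ to $\hat\xi^j$. Thus $h$ is constant on this segment, and $\nabla h(\xi^j)$ is orthogonal to it. Hence $\nabla h(\xi^j)$ is a subgradient at $\hat\xi^j$, so it equals $\nabla h(\hat\xi^j)$. It also vanishes at levels above $j$. Every simulated answer is therefore the true answer, and $z^j=\hat z^j$ by induction. □

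For such an $f$, the iterates of Algorithm 1 are the images of its iterates for $h$ under the isometry $\xi\mapsto\sum\xi_iu_i$. The step sizes are the same.

Like [7], we use a smoothed maximum of shifted coordinates. Our smoothing has two curvatures: a small one that the linesearch sees, and a large one that hides information. For $m\ge2$ and $v\in\mathbb R^m$, put

$$\psi(s)=\tfrac12s_+^2+\tfrac m2(s-1)_+^2,\qquad\Phi(v)=\min_{\tau\ge0}\Big\{m\tau+\sum_{i=1}^m\psi(v_i-\tau)\Big\}.$$

**Lemma 4.** *The function $\Phi$ is convex and nonnegative. Moreover:*

*(i) $\nabla\Phi$ is $(m+1)$-Lipschitz, and its entries are nonnegative with sum at most $m$.*

*(ii) If $\max_jv_j\le1$, then $\Phi(v)=\frac12\sum_i(v_i)_+^2$ and $\partial_i\Phi(v)=(v_i)_+$.*

*(iii) If $v_i\le\max_jv_j-2$, then $\partial_i\Phi(v)=0$.*

*(iv) $\Phi(v)\ge m(\max_jv_j-2)$.*

*Proof.* The minimum is attained, and partial minimization preserves convexity. Let $\tau$ be optimal at $v$, and put $\lambda_i=\psi'(v_i-\tau)\ge0$. Keeping $\tau$ fixed gives

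$$\Phi(v+e)\le\Phi(v)+\langle\lambda,e\rangle+\tfrac{m+1}2\|e\|^2.$$

So $\nabla\Phi(v)=\lambda$, and the gradient is $(m+1)$-Lipschitz [6, Theorem 2.1.5]. Increasing $\tau$ cannot lower the minimized expression, so $\sum\lambda_i\le m$. This proves (i).

If $\max_jv_j\le1$, then $\sum\psi'(v_i)\le m$ and $\tau=0$ is optimal. This proves (ii).

Finally, $\psi'(2)>m\ge\lambda_j$ for every $j$, so $\tau>\max_jv_j-2$. This gives (iii), and (iv) follows from $\Phi(v)\ge m\tau$. □

We now define the valley. Let $0<\gamma\le1/4$ and $T=8m^{3/2}$. Define $\varphi$ by $\varphi(T)=0$ and

$$\varphi'(t)=-\gamma\sqrt m\,\min\{1,(1-t/T)_+\}.$$

For $\xi=(t,w_1,\dots,w_m)$, put

$$v_i(\xi)=\frac t{\sqrt m}-w_i-4i,\qquad h(\xi)=\varphi(t)+\Phi(v(\xi)),\qquad K=\{\xi:\max_iv_i(\xi)\le1\}.$$

Give $t$ level zero and $w_i$ level $i$, with all tolerances equal to one. Note that $0\in K$.

**Lemma 5.** *The function $h$ is convex and nonnegative. Moreover:*

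*(i) $h$ vanishes at a point of $K$ of norm at most $12m^{3/2}$.*

*(ii) $\|\nabla h\|\le2m$ and $\|\nabla h(\xi)-\nabla h(\zeta)\|\le4m\min\{\|\xi-\zeta\|,1\}$. On $K$, the gradient is $3$-Lipschitz.*

*(iii) $h$ is a chain, and $h(\xi)\ge\gamma m^2/4$ whenever $|w_m|\le1$.*

*(iv) If $\xi\in K$ and $0\le s\le1$, then $\xi-s\nabla h(\xi)\in K$.*

*(v) Let $\gamma=1/(4B)$. Algorithm 1, applied to $(h,0)$ from the origin with first trial step $s\le\delta/4$, accepts this step at every iteration.*

*Proof.* (i) Take $t=T$ and $w_i=8m$. The squared norm is $128m^3$.

(ii) The linear part of $v$ has norm $\sqrt2$, and $\varphi'$ is $1$-Lipschitz. By Lemma 4(i), $\|\nabla h\|\le\gamma\sqrt m+\sqrt2m\le2m$, and $\nabla h$ has Lipschitz constant at most $1+2(m+1)\le4m$. On $K$, Lemma 4(ii) reduces this constant to $1+2$.

(iii) If $|w_i|\le1$ for all $i\ge j$, then $v_i\le v_j-2$ for $i>j$. Lemma 4(iii) gives (8). If $|w_m|\le1$, then Lemma 4(iv) and $4m+3\le6m$ give

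$$h(\xi)\ge\varphi(t)+\sqrt m\,(t-3T/4)_+.$$

Since $-\sqrt m\le\varphi'\le0$, the right side is at least $\varphi(3T/4)=\gamma m^2/4$.

(iv) Let $\zeta\in K$ have first coordinate $t'$, and put $\lambda_i=v_i(\zeta)_+\in[0,1]$. For every $\xi$,

$$v_i(\xi-s\nabla h(\zeta))=v_i(\xi)-s\Big(\frac{\varphi'(t')}{\sqrt m}+\frac1m\sum_l\lambda_l+\lambda_i\Big).$$

Consequently,

$$v_i(\xi)-2s\le v_i(\xi-s\nabla h(\zeta))\le v_i(\xi)+s\gamma-s\,v_i(\zeta)_+.\tag{10}$$

For $\zeta=\xi\in K$, the right side is at most $(1-s)v_i(\xi)+s\gamma\le1$.

(v) Let $x\in K$. By (iv), $p=P_s(x)\in K$. Since $g=0$, we have $T_s(x)=x-s\nabla h(p)$. Using both sides of (10) and $s\le1/4$, we obtain

$$v_i(T_s(x))\le v_i(x)+s\gamma-s(v_i(x)-2s)\le1-s/2+s\gamma\le1.$$

Also, $v_i(T_s(x))\le v_i(x)+s\gamma$.

Thus, if $x^n\in K$, all points of the first trial lie in $K$. The trial satisfies (2), by (ii) and $3s\le\delta$. Moreover,

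$$v_i(k^{n+1})\le1-s/2+s\gamma,\qquad v_i(k^{n+1})\le v_i(x^n)+2s\gamma.\tag{11}$$

We show by induction that $x^n\in K$ and $v_i(k^{n+1})-v_i(k^n)\le2s\gamma B_n$ for all $i$. For $n=1$, this follows from $x^1=k^1=0$ and (11). Suppose it holds for $n$. Since $v_i$ is affine,

$$v_i(x^{n+1})-v_i(k^{n+1})\le2s\gamma\theta_{n+1}B_n=2s\gamma(B_{n+1}-1).\tag{12}$$

By (11) and (12), $v_i(x^{n+1})\le1-s/2+2s\gamma B=1$. So $x^{n+1}\in K$. Adding (12) to the second inequality of (11) at index $n+1$ completes the induction. □

**Theorem 6.** *For every modulus $\omega$ and every $N\ge4J$,*

$$\frac{10^{-5}}B\min\Big\{\frac{\delta R^2}{\sigma N},\Lambda_N\Big\}\le E_N(\mathcal P_\omega)\le\min\Big\{\frac{2JAR^2}{\alpha N},\frac52\Lambda_N\Big\},\tag{13}$$

*and*

$$\frac{10^{-5}\delta R^2}{B\sigma N}\le E_N(\mathcal P)\le\frac{2JAR^2}{\alpha N}.\tag{14}$$

*The lower bounds hold for all $N\ge1$, already for problems with $g=0$ and $\alpha_n\equiv\sigma$.*

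*Proof.* Under (3), an iteration makes at most $J$ trials, each using at most four calls. So $N\ge4J$ calls allow at least $N/(8J)$ iterations, and they supply the values of $F$ at $p^j$ and $r^j$. Lemmas 1(i) and 2 give the upper bounds.

For the lower bound, take $m=N+1$, $\gamma=1/(4B)$, and

$$b=\frac R{12m^{3/2}},\qquad\mu=\min\Big\{\frac\delta{4\sigma},\frac{\omega(b)}{4mb}\Big\},\qquad\tilde h(\xi)=\mu b^2h(\xi/b).\tag{15}$$

Then $\tilde h$ is a chain with tolerance $b$. It attains its minimum value zero within distance $R$ of the origin. Its gradient has modulus $4m\mu\min\{s,b\}$, which is at most $\omega(s)$ by concavity and monotonicity.

Algorithm 1 for $\tilde h$ with first trial step $\sigma$ is a rescaling of Algorithm 1 for $h$ with first trial step $\sigma\mu\le\delta/4$. By Lemma 5(v), $\alpha_n\equiv\sigma$.

Given a method, apply Lemma 3 to $\tilde h$ with $\pi=1/2$. The resulting problem lies in $\mathcal P_\omega$. By Lemma 5(iii), with probability at least $1/2$,

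$$\min_{j\le N+1}f(z^j)-\min f\ge\frac{\mu b^2\gamma m^2}4=\frac{\gamma\mu R^2}{576m}.\tag{16}$$

Let $\rho=RN^{-3/2}$. Since $b\le\rho$, we have $\omega(b)/b\ge\omega(\rho)/\rho$. Also $m\le2N$. Hence the right side of (16) is at least

$$\frac1{36864B}\min\Big\{\frac{\delta R^2}{\sigma N},\Lambda_N\Big\}.$$

Taking expectations proves (13). Choosing a linear $\omega$ with large slope proves the lower bound in (14). □

The example depends on $N$. The next result shows that no faster rate is possible even with a constant that depends on the problem.

**Corollary 7.** *Let $\varepsilon_N>0$ tend to zero. For every method there is one problem $(f,0)\in\mathcal P$, with $\nabla f$ bounded and uniformly continuous and $\alpha_n\equiv\sigma$, such that, with probability at least $1/2$,*

$$\min_{j\le N+1}f(z^j)-\min f\ge\varepsilon_N/N\quad\text{for infinitely many }N.$$

*Proof.* For $l\ge1$, put $R_l^2=2^{-l}R^2$. Choose increasing $N_l$ with $\varepsilon_{N_l}\le10^{-5}\delta R_l^2/(B\sigma)$. Let $\tilde h_l$ be the function (15) for $R_l$ and $N_l$, with $\mu=\delta/(4\sigma)$.

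By Lemma 5, $\|\nabla\tilde h_l\|\le\mu R_l$ and $0\le\tilde h_l(\xi_l)\le\mu R_l(R_l+\|\xi_l\|)$. Hence $\sum_l\tilde h_l(\xi_l)$ is finite and differentiable on the orthogonal sum of the domains. Its gradient is a uniform limit of bounded Lipschitz maps. The sum is a chain, and it vanishes at a point of norm at most $R$.

The trial with step $\sigma$ acts separately on the blocks. Adding their inequalities (2) shows that it is always accepted. Now apply Lemma 3 with $\pi=1/2$. On the resulting event, block $l$ gives (16) at $N=N_l$, simultaneously for all $l$. □

The construction also gives a statement that does not refer to Algorithm 1.

**Corollary 8.** *Let $0<L_0\le L$ and $N\ge1$. For every method there are a convex $f$ with $L$-Lipschitz gradient and a closed convex set $C$, not given to the method, such that:*

*(i) $C$ contains $0$ and a minimizer of norm at most $R$;*

*(ii) $\nabla f$ is $L_0$-Lipschitz on $C$, and $x-\beta\nabla f(x)\in C$ for $x\in C$ and $0\le\beta\le3/L_0$;*

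*(iii) $\mathbb E[f(z^{N+1})-\min f]\ge10^{-5}\min\{L_0R^2/N,\ LR^2/N^2\}$.*

*Proof.* Use (15) with $\gamma=1/4$ and $\mu=\min\{L_0/3,L/(4m)\}$, and apply Lemma 3 with $\pi=1/2$. Let $C=\{x:(\langle x,u_i\rangle)_i\in bK\}$. Lemma 5(i)–(iv) and (16) give the claims. □

Finally, we determine the leading constant when there is no inertia and no backtracking. The example combines $\Phi$ with a Huber function, as in Drori and Teboulle [17], and a tridiagonal quadratic, as in [6].

**Theorem 9.** *Suppose that $\theta_n\equiv0$ and $\alpha=\sigma$. Then, for $N\ge4$,*

$$\frac{R^2}{2\sigma(N+2+1/\delta)}\le E_N(\mathcal P)\le\big(1+O(N^{-1/2})\big)\frac{R^2}{2\sigma N},$$

*where the implied constant depends only on $\delta$. The best proximal point of Algorithm 1 attains the upper bound.*

*Proof.* The upper bound is Lemma 1(ii) with $n=\lfloor N/4\rfloor$.

For the lower bound, let $m=N+1$. Number the points $x^1,p^1,y^1,r^1,x^2,\dots$ by $j=1,2,\dots$, and call them the query points. If $g=0$ and $\nabla f$ is $(\delta/\sigma)$-Lipschitz, the step $\sigma$ is always accepted. In that case neither $P_\sigma$ nor $T_\sigma$ increases the distance to a minimizer: the first is nonexpansive, and the second satisfies (4).

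We first build a chain on which every query of Algorithm 1 activates a new coordinate. With $w_0=1$, put

$$Q_\varepsilon(w)=\frac\delta{8\sigma}\sum_{i=1}^m(|w_{i-1}-w_i|-\varepsilon)_+^2,\qquad w\in\mathbb R^m.$$

This convex function has a $(\delta/\sigma)$-Lipschitz gradient and vanishes at $\mathbf 1=(1,\dots,1)$. For $\varepsilon>0$, it is a chain with tolerance $\varepsilon/2$. We claim that, for some $\varepsilon>0$ and $c\in(0,1/2]$, its query points satisfy

$$w^j_i=0\quad(j\le i),\qquad w^j_i\ge c\quad(j>i).\tag{17}$$

The first assertion follows from (8) by induction. For the second, consider first $\varepsilon=0$. Let $W$ fix the coordinate $w_0$ and replace $w_i$ by $(w_{i-1}+w_{i+1})/2$, where $w_{m+1}:=w_m$. With $d=\delta/2$,

$$P_\sigma=(1-d)\,\mathrm{Id}+dW,\qquad T_\sigma=(1-d+d^2)\,\mathrm{Id}+d(1-2d)W+d^2W^2.$$

So $w^j$ is obtained by applying to $(1,0,\dots,0)$ a polynomial in $W$ of degree $j-1$ whose coefficients are all positive. Hence $w_i^j>0$ for $j>i$.

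The Hessian of $Q_0$ has eigenvalues $\lambda\in(0,\delta/\sigma]$, and $1-\sigma\lambda+\sigma^2\lambda^2\in(0,1)$. Thus $\|w^{j_0}-\mathbf 1\|<1/2$ for some odd $j_0$. As $\varepsilon\to0$, $\nabla Q_\varepsilon\to\nabla Q_0$ uniformly. So this inequality, and the finitely many strict positivity statements with $j\le j_0$, persist for small $\varepsilon>0$. All later query points stay within distance $1/2$ of $\mathbf 1$. This proves (17).

Now take $0<b<R/\sqrt m$, and put

$$R'=\sqrt{R^2-mb^2},\qquad G=\frac{R'}{\sigma(m+1+1/\delta)},\qquad\eta=\min\Big\{\frac{b\varepsilon}2,\frac{bc\sigma G}{16R}\Big\}.$$

Define

$$\chi(t)=\max_{0\le\lambda\le G}\Big\{\lambda(R'-t)-\frac{\sigma\lambda^2}{2\delta}\Big\},\qquad\hat v_i(t,w)=\frac{8t}{\sigma G}-\frac{w_i}\eta-4i,$$

$$\hat h(t,w)=\chi(t)+b^2Q_\varepsilon(w/b)+\frac{\sigma G^2}{8m}\Phi(\hat v(t,w)).$$

By Lemma 4(iii) and $\eta\le b\varepsilon/2$, $\hat h$ is a chain with tolerance $\eta$. It is nonnegative, has a Lipschitz gradient, and vanishes at $(R',b\mathbf 1)$, a point of norm $R$.

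The sum of its first two terms has a $(\delta/\sigma)$-Lipschitz gradient. The query points for this sum have the form $(t^j,bw^j)$. Since $-G\le\chi'\le0$, we have $t^j\le\sigma Gj/2$. Since $R'$ minimizes $\chi$, we also have $t^j\le2R$.

By (17), the first bound gives $\hat v_i(t^j,bw^j)\le0$ for $j\le i$, and the second gives the same for $j>i$. The third term of $\hat h$ therefore has zero gradient at all these points. So Algorithm 1 has the same query points for $\hat h$, with $\alpha_n\equiv\sigma$.

If $|w_m|\le\eta$, then taking $\lambda=G$ in $\chi$ and using Lemma 4(iv) gives

$$\hat h(t,w)\ge G(R'-t)-\frac{\sigma G^2}{2\delta}+Gt-\frac{\sigma G^2(m+1)}2=\frac{R'^2}{2\sigma(N+2+1/\delta)}.$$

By Lemma 3, $E_N(\mathcal P)$ is at least $1-\pi$ times this number. Letting $\pi\to0$ and $b\to0$ completes the proof. □

*Remark 10.* The upper bounds for NMFBS concern the best of the points $p^j,r^j$. The corrected point $k^n$ need not lie in $\operatorname{dom}g$. The two sides of (13) match up to a factor independent of $N$, $R$, and $\omega$. We do not claim that its dependence on $\delta$, $\theta$, $\sigma/\alpha$, or $(\theta_n)$ is optimal.

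*Remark 11.* On the functions in Corollary 8, gradient descent with step $1/L_0$ stays in $C$, so its usual bound $L_0R^2/(2N)$ holds. For $N\le L/L_0$, no method improves this worst-case order. In particular, accelerated bounds like those in [9] cannot be expressed through smoothness along the gradient descent path alone.

## 3. Comparison of Algorithms

Table 1 lists the consequences of Theorem 6 for fixed algorithm parameters and fixed $\alpha$. The Hölder rows use $\omega(s)=Ls^\nu$.

**Table 1:** Optimal worst-case error under (3).

| Further assumption on $\nabla f$ | Order of the optimal error | Attained by |
|---|---|---|
| No prescribed modulus | $R^2/(\sigma N)$ | NMFBS |
| Hölder, $0<\nu<1/3$ | $R^2/(\sigma N)$ for large $N$ | NMFBS |
| Hölder, $1/3\le\nu<1$ | $\min\{R^2/(\sigma N),\ LR^{1+\nu}/N^{(1+3\nu)/2}\}$ | The better of NMFBS and Lemma 2 |
| $L$-Lipschitz | $\min\{R^2/(\sigma N),\ LR^2/N^2\}$ | NMFBS for $N\le\sigma L$, then Lemma 2 |

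The lower bounds apply to FISTA and its linesearch version, with which NMFBS is compared numerically in [4]. Thus large accepted steps for NMFBS do not guarantee that either method reaches an accelerated rate with a comparable constant. These are worst-case statements over $\mathcal P$ and $\mathcal P_\omega$. Our examples are not quadratic, so they do not rank the methods on the LASSO problems tested in [4].

## 4. Conclusion

In infinite-dimensional Hilbert space, the hypotheses of [4, Theorem 2] allow an objective error of order $1/N$, and no first-order method can guarantee a better order. A prescribed modulus of continuity improves this order only when the usual accelerated bound is already smaller. Without inertia or a prescribed modulus, NMFBS also has the optimal leading constant on the class where it never backtracks.
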